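# Limits of maximal fairness: combining cell-wise measures for many classes is ∃ℝ-complete

Claude

*Autonomous unpublished manuscript*

## Abstract

For two classes and two groups, Defrance and De Bie showed that seven common fairness measures have twelve maximal possible combinations. We prove lower bounds on any extension of this result to many classes, when the measures are imposed exactly and cell by cell on confusion matrices with positive entries. For every fixed number of groups, starting at two, any system of strict polynomial inequalities with integer coefficients can be encoded in a combination of measures. Deciding whether a combination is possible is therefore complete for the existential theory of the reals. Moreover, some possible combinations hold for only a doubly exponentially small fraction of base rates, and on no data set with generic base rates of less than doubly exponential size. With three or more groups, these results need only the entries of equalised odds and of predictive parity. With two groups, the construction also uses treatment equality.

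## 1 Introduction

The debate about COMPAS showed that reasonable demands on a classifier can contradict each other. When base rates differ, equal error rates exclude equal predictive values, except in degenerate cases [7, 13]. Defrance and De Bie [8] asked which demands *can* be combined. They call a combination possible if it leaves freedom to the classifier for a set of base rates of positive measure. For binary classification with two groups, they list all twelve maximal possible combinations of seven measures. They propose other prediction problems and more groups as further work.

**Contributions.** We show how far such a classification can go. We consider $m$ classes, a fixed number $k\ge2$ of groups, and exact cell-wise versions of the same measures on positive confusion matrices.

- There are at least $2^{(m-1)(m-2)}$ maximal combinations, so a list must give way to a criterion.
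- Combinations can encode arbitrary strict polynomial inequalities over the integers (Theorem 1). Deciding possibility is $\exists\mathbb R$-complete when $m$ is part of the input (Theorem 2). Unless $\mathrm{NP}=\exists\mathbb R$, possible combinations do not even have short, efficiently checkable certificates.
- There are possible combinations that hold for at most a $2^{-2^{\Omega(m)}}$ fraction of base rates. A data set with generic base rates on which they hold needs $2^{2^{\Omega(m)}}$ individuals. This is optimal up to a polynomial in the top exponent (Theorem 2).

For two groups, the last two results use treatment equality. Without it we prove NP-hardness, and we show that the encoding cannot survive unless $\mathrm{NP}=\exists\mathbb R$.

## 2 Related Work

### 2.1 Fairness definitions for several classes

Putzel and Lee [19] study term-by-term equality of odds, which equalises every probability $P(\hat Y=j\mid Y=i)$ across groups. Its counterpart, sufficiency, equalises every $P(Y=i\mid\hat Y=j)$ [1]. We treat each term as a separate measure, as [8] does for two classes. Treatment equality [3] compares the two ways of confusing two classes, and we apply it to each pair of classes.

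### 2.2 Prior work on combining fairness definitions

The closest work is [8]. Kim, Chen and Talwalkar [12] also derive incompatibilities from systems of equations on confusion matrices. Barocas, Hardt and Narayanan [1] and Grazioso et al. [10] give results beyond two classes, with independence, separation and sufficiency each imposed as a whole. We know of no earlier complexity lower bound for possibility in the sense of [8].

### 2.3 Prior work on real algebraic hardness

The class $\exists\mathbb R$ consists of the problems that reduce in polynomial time to the existential theory of the reals. It contains NP. Solvability of a system of strict polynomial inequalities with integer coefficients is complete for it [21; 15, Proposition 3.5].

Our overall strategy follows the universality theorem of Mnëv [16] and Shor [22]. Goodman, Pollack and Sturmfels [9] obtained doubly exponential bounds of this kind for point configurations. Our reduction of addition to multiplication and successor uses an identity of Julia Robinson [20].

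Hardness for $\exists\mathbb R$ is also known for probability logics [11, 17] and for Gaussian conditional independence [4]. Those problems allow statements about arbitrary events or sets of variables, and ask for a single model. Here the only statements are fairness equalities on one table, and they must be satisfiable on a set of base rates of positive measure.

## 3 Combinations of Fairness Definitions for Many Classes

Each group has an $m\times m$ confusion matrix whose entries sum to one. Rows are true labels and columns are predictions. The *cell* $v_{ij}\in\mathbb R^k$ lists the $(i,j)$ entries of the $k$ matrices. Put
$$R_i=\sum_j v_{ij},\qquad K_j=\sum_i v_{ij}.$$
The *base rates* $R=(R_1,\dots,R_m)$ satisfy $\sum_iR_i=\mathbf 1$. They range over a product of $k$ simplices, which we give the uniform probability measure. They are *generic* if any $k$ of the vectors $R_i$ are linearly independent. Throughout, implied constants may depend on $k$.

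**Definition 1 (Possibility).** A *solution* of a combination of measures is a tuple of confusion matrices with positive entries that satisfies it. Base rates are *admissible* if some solution has them. They are *flexible* if, over the solutions that have them, every matrix entry takes a set of values of positive measure. A combination is *possible* if its flexible base rates have positive measure.

This is the definition of [8] with positivity made explicit. The case analysis there also discards solutions with zero entries.

### 3.1 The fairness measures

Write $v\parallel v'$ when two vectors are proportional. The letters H, V and D refer to the horizontal, vertical and diagonal orientations of [8].

| Measure | Equal across groups | Constraint | Case $m=2$ |
|---|---|---|---|
| $H_{ij}$ | $P(\hat Y=j\mid Y=i)$ | $v_{ij}\parallel R_i$ | equal opportunity, false positive parity |
| $V_{ij}$ | $P(Y=i\mid \hat Y=j)$ | $v_{ij}\parallel K_j$ | predictive parity, equal false omission rates |
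| $D_{ij}$, $i\ne j$ | entry $(i,j)$ divided by entry $(j,i)$ | $v_{ij}\parallel v_{ji}$ | treatment equality |
| $DP_j$ | $P(\hat Y=j)$ | $K_j\parallel\mathbf 1$ | demographic parity |
| $OaE$ | $P(\hat Y=Y)$ | $\sum_i v_{ii}\parallel\mathbf 1$ | overall accuracy equality |

All our constructions use only H, V and D measures. Each has a *spare class* $*$ for which no $V_{i*}$ or $D_{i*}$ is imposed. For such a combination, a *draft* for $R$ is a family of positive vectors $d_{ij}$, $j\ne *$, such that:

- $d_{ij}\parallel R_i$ whenever $H_{ij}$ is imposed;
- $d_{ij}\parallel\sum_l d_{lj}$ whenever $V_{ij}$ is imposed;
- $d_{ij}\parallel d_{ji}$ whenever $D_{ij}$ is imposed;
- $\sum_{j\ne*}d_{ij}\parallel R_i$ whenever $H_{i*}$ is imposed.

**Proposition 3.1.** *Positive base rates that have a draft are flexible.*

*Proof.* Set $v_{ij}=\varepsilon d_{ij}$ for $j\ne*$, and $v_{i*}=R_i-\varepsilon\sum_{j\ne*}d_{ij}$. For all small $\varepsilon>0$ this is a solution with base rates $R$. Every entry is a non-constant affine function of $\varepsilon$. ∎

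**Proposition 3.2.** *For $m\ge3$ there are at least $2^{(m-1)(m-2)}$ maximal possible combinations.*

*Proof.* Let $*=m$. For each $j<m$ impose $H_{1j}$ and $V_{1j}$, and for each $1<i<m$ impose exactly one of $H_{ij}$ and $V_{ij}$.

Every positive $R$ has a draft. Put $d_{ij}=R_i$ in the H cells and $d_{ij}=R_1$ in the V cells, and put $d_{mj}=\lambda R_1-\sum_{i<m}d_{ij}$ with $\lambda$ large. So each of these combinations is possible.

The union of two of them contains $H_{1j},V_{1j},H_{ij},V_{ij}$ for some $j$ and some $i\neq1$. This forces $R_i\parallel R_1$, which holds only on a null set. Hence no two of them lie in the same maximal possible combination. ∎

### 3.2 From polynomial inequalities to ratios

A *description* of a set $U\subseteq(1,\infty)^n$ starts from $n$ variables and repeatedly adds or multiplies two available values. It then defines $U$ by a list of strict inequalities between these values. Its *size* is the total number of variables, operations and inequalities.

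Every system of strict polynomial inequalities with integer coefficients on $(1,\infty)^n$ has a description of polynomial size. Indeed, write each inequality as $f<g$ with non-negative coefficients. Replace it by $x_1f+x_1<x_1g+x_1$ to remove constant terms, and produce the coefficients by doubling and adding.

For $a<b<c$ put
$$\mu(a,b,c)=\frac{c-a}{b-a}=1+\frac{c-b}{b-a}.$$
This ratio is increasing in $a$ and $c$, decreasing in $b$, and invariant under affine maps.

**Definition 2 (Ratio system).** A ratio system has a *left* and a *right* list, each of at least three real unknowns. Each list must be strictly increasing. Each constraint has the form $\mu(T)>\mu(T')$ or $\mu(T)<\mu(T')$. Here $T=(a,b,c)$ consists of left unknowns and $T'=(a',b',c')$ of right unknowns, both in list order. No unknown occurs in two constraints.

**Proposition 3.3.** *From a description of $U$ of size $s$, one can compute in polynomial time a ratio system with $O(s)$ unknowns and left triples $T_1,\dots,T_n$ such that $U$ is exactly the set of values of $(\mu(T_1),\dots,\mu(T_n))$ on satisfying assignments.*

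*Proof.* All auxiliary variables below range over $(1,\infty)$.

*Step 1: replace operations by inequalities.* For each computed value $v=u\circ w$, introduce variables $v^-$ and $v^+$ with
$$v^-<u^-\circ w^-,\qquad v^+>u^+\circ w^+,$$
where $x^\pm=x$ for an original variable. Replace each listed inequality $u<w$ by $u^+<w^-$. The operations are increasing, so $v^-\le v\le v^+$, and the new system implies the old one. They are also continuous, so every point of $U$ extends to the new system, with $v^\pm$ close to $v$.

*Step 2: remove addition.* Robinson's identity is
$$(xz+1)(yz+1)-\bigl(z^2(xy+1)+1\bigr)=z(x+y-z).$$
It turns $z\lessgtr x+y$ into a comparison of two values computed by a bounded number of multiplications and successors $x\mapsto x+1$. Apply Step 1 to these computations. We are left with $O(s)$ relations of the forms $x<y$, $z\lessgtr xy$ and $z\lessgtr x+1$.

*Step 3: pass to ratios.* Represent each variable as $\mu$ of its own three consecutive left unknowns. Give each relation its own four consecutive right unknowns $p_0<p_1<p_2<p_3$. The numbers $\sigma=\mu(p_0,p_1,p_2)$ and $\tau=\mu(p_0,p_2,p_3)$ can take any values in $(1,\infty)$, and
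$$\mu(p_0,p_1,p_3)=\sigma\tau,\qquad \mu(p_1,p_2,p_3)=\nu:=\tau+\frac{\tau-1}{\sigma-1}.$$
The function $\nu$ decreases in $\sigma$, increases in $\tau$, and equals $x+1$ at $\sigma=\tau=x$. Therefore:

- $x<y$ holds exactly when $x<\sigma<y$ is solvable;
- $z<xy$ holds exactly when $\sigma<x,\ \tau<y,\ z<\sigma\tau$ is solvable;
- $z<x+1$ holds exactly when $\sigma>x,\ \tau<x,\ z<\nu$ is solvable.

Reversing all inequalities in the last two items handles $z>xy$ and $z>x+1$. Each inequality compares a left ratio with a right ratio. The blocks can be translated independently, so the order between blocks imposes no restriction. A list that is too short is padded with unused unknowns.

*Step 4: separate occurrences.* Replace each occurrence of an unknown in a constraint by a new copy, inserted in the list beside the original. For the triple with the larger ratio, put the copies of its outer members below their originals, and the copy of its middle member above. Do the opposite for the other triple. By monotonicity, each new constraint implies the old one. Conversely, copies placed close enough to their originals satisfy the new constraints. ∎

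**Definition 3 (Encoding).** A combination *encodes* a ratio system if it has $k$ *reference classes*, and a rule that reads the unknowns from the base rates, with two properties.

- **(E1)** If $R$ is admissible and the vectors $R_i$ of the reference classes are linearly independent, then the values read from $R$ satisfy the system.
- **(E2)** Every satisfying assignment, after an increasing affine map on each list, is read from some $R$ as in (E1) that has a neighbourhood of flexible base rates.

### 3.3 Combining measures for three or more groups

A *cone condition* $(i,A)$, where $A\ne\emptyset$ and $i\notin A$, says that $R_i=\sum_{a\in A}\lambda_aR_a$ with all $\lambda_a>0$.

**Proposition 3.4.** *Given a list of cone conditions, add one class per condition and a spare class. There is a combination of H and V measures such that, for positive base rates, being admissible, being flexible and satisfying all the conditions are equivalent.*

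*Proof.* Let $j$ be the class added for $(i,A)$. Impose $H_{lj}$ for $l\in A\cup\{i\}$, and $V_{lj}$ for all $l\notin A$.

In a solution, $K_j\parallel v_{ij}\parallel R_i$. Subtracting the V cells from $K_j$ gives $\sum_{a\in A}v_{aj}\parallel R_i$. Since $v_{aj}\parallel R_a$, the cone condition holds.

Conversely, suppose the conditions hold. Put $d_{aj}=\lambda_aR_a$ for $a\in A$ and $d_{lj}=R_i$ for $l\notin A$. With arbitrary positive cells in the other columns, this is a draft. ∎

**Proposition 3.5.** *Let $k\ge3$. A ratio system with $s$ unknowns is encoded by a combination of H and V measures on $O(s)$ classes.*

*Proof.* **Construction.** The reference classes are $O,E,N,F_4,\dots,F_k$. Write $X\lhd(A,B,C)$ for the cone condition $(X,\{A,B,C,F_4,\dots,F_k\})$.

For each constraint, create classes $P_a,P_b,P_c$ that *carry* the pairs $(a,a')$, $(b,b')$, $(c,c')$. Each remaining unknown is carried by a class of its own. Also create a class $Z$ for every two consecutive unknowns of a list. Apply Proposition 3.4 to the following conditions.

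1. $X\lhd(O,E,N)$ for every carrier $X$ and every class $X=Z$.
2. $P\lhd(O,Z,N)$ and $Q\lhd(Z,E,N)$ when $P$ and $Q$ carry consecutive left unknowns, in that order. For right unknowns, exchange $E$ and $N$.
3. $P_b\lhd(P_a,P_c,N)$ for a constraint $\mu(T)>\mu(T')$, and $P_b\lhd(P_a,P_c,E)$ for a constraint $\mu(T)<\mu(T')$.

Expand $R_X=\alpha R_O+\beta R_E+\gamma R_N+\cdots$ in the reference basis, and put $\xi(X)=\beta/\alpha$ and $\eta(X)=\gamma/\alpha$. Read a left unknown as $\xi$ of its carrier, and a right unknown as $\eta$ of its carrier.

**(E1).** Condition 1 gives $\alpha,\xi,\eta>0$. Condition 2 gives $\xi(P)<\xi(Z)<\xi(Q)$, and likewise for $\eta$, so both lists increase. The first form of condition 3 gives some $\theta\in(0,1)$ with
$$b=a+\theta(c-a),\qquad b'>a'+\theta(c'-a').$$
This is equivalent to $\mu(T)>\mu(T')$. The second form is symmetric.

**(E2).** Translate a satisfying assignment so that it is positive. Use it for the coordinates $(\xi,\eta)$ of the carriers, and set any missing coordinate to $1$. For a left pair, choose $\xi(Z)$ between the two unknowns, and choose $\eta(Z)>0$ below $\eta(P)$ and $\eta(Q)$. Treat right pairs symmetrically.

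Put $y_X=(1,\xi(X),\eta(X))$, and let $y_O,y_E,y_N$ be the unit vectors of $\mathbb R^3$. These vectors satisfy conditions 1–3 with the classes $F_l$ omitted. In each condition the three generators are linearly independent.

Lift each $y$ to $(y,f(y),\dots,f(y))\in\mathbb R^k$, where $f(y)=\|y\|_1-\|y\|_2$, and give $F_l$ the $l$-th unit vector. The reference vectors are now the standard basis. If $y=\sum\lambda_Ay_A$ is a positive combination of three independent non-negative vectors, the strict triangle inequality gives $f(y)>\sum\lambda_Af(y_A)$. Thus the coefficients of the $F_l$ are positive, and all the cone conditions hold.

Apply an invertible matrix with positive entries. Give the remaining classes arbitrary positive vectors, and rescale the $k$ coordinates so that $\sum_iR_i=\mathbf 1$. These steps preserve $\xi$, $\eta$ and the conditions. Each condition has $k$ independent generators, so it also holds for all nearby base rates. These are flexible by Proposition 3.4. ∎

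### 3.4 Combining measures for two groups

Write a positive vector of $\mathbb R^2$ as $(wr,\,w(1-r))$, with *weight* $w$ and *position* $r$. Two vectors are proportional exactly when their positions agree. The *moment* of a cell about a number $t$ is $w(r-t)$. A sum of cells has position $t$ exactly when their moments about $t$ add up to zero. Let $z_i$ denote the position of $R_i$.

We first show that H and V measures alone cannot restrict the ratios $\mu$ of these positions.

**Proposition 3.6.** *Let $k=2$, and consider combinations of H and V measures only.*

1. *If there is a solution with row positions $z_i$, then for every strictly increasing $\varphi:\mathbb R\to\mathbb R$ there is one with row positions $\alpha+\beta\varphi(z_i)$, for some $\alpha$ and some $\beta>0$.*
2. *Deciding whether some generic base rates are admissible is NP-complete. Deciding possibility is NP-hard.*

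*Proof.* (1) Let $\kappa_j$ be the position of $K_j$. For a cell $(i,j)$ with weight $w$ and position $r$, define $w'>0$ and $r'$ by
$$w'\bigl(\varphi(\kappa_j)-\varphi(z_i)\bigr)=w(\kappa_j-z_i),\qquad w'\bigl(r'-\varphi(z_i)\bigr)=w(r-z_i),$$
taking $w'=w$ if $\kappa_j=z_i$. Subtracting gives $w'(r'-\varphi(\kappa_j))=w(r-\kappa_j)$. So all row and column moments are preserved, and with them all H and V measures. An increasing affine map brings all positions into $(0,1)$ with weighted mean $1/2$. Scaling the total weight to $2$ then gives a solution.

(2) For membership in NP, guess the order of the numbers $z_i,\kappa_j$, including ties, with the $z_i$ distinct. By the proof of (1), we may replace these numbers by their ranks. What remains is a linear feasibility problem in the quantities $w>0$ and $wr$.

For hardness we use Betweenness, which is NP-complete [18]. It asks for a linear order that places $b$ between $a$ and $c$ for each triple $(a,b,c)$ in a list. For distinct positions, this is the cone condition $(b,\{a,c\})$. By Proposition 3.4, a solvable instance gives a non-empty open set of flexible base rates. An unsolvable instance gives no generic admissible base rates. ∎

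Treatment equality removes this limitation. It can give a cell a position different from those of its row and its column, so that its weight enters both balances. We use four cells to link two rows and two columns in a cycle, which compares two products. The difficulty is that the rows of each cycle cross the columns of all the others, and these crossings have positive weight. We arrange that the crossings can only strengthen the inequalities we need.

**Proposition 3.7.** *Let $k=2$. A ratio system with $s$ unknowns is encoded by a combination of H, V and D measures on $O(s)$ classes.*

*Proof.* **Construction.** The *ranked classes* are numbered by consecutive integers, in this order:

1. the left unknowns;
2. a class $u$ for each constraint $\mu(T)<\mu(T')$;
3. a class numbered $0$;
4. a class $u'$ for each such constraint;
5. the right unknowns.

We add a spare class $*$, and a class $o_l$ for every ranked class $l$ except the first and the last. The reference classes are $0$ and $1$. We read unknown $i$ as $z_i$ if $z_0<z_1$, and as $1-z_i$ otherwise.

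Certain rows and columns are called *tight*, and each tight column has a ranked class as its *target*. Column $o_l$ is tight with target $l$. Each constraint contributes two tight rows, two tight columns, and the four *special* cells where these meet. In the table, $(i,j)\to l$ means that the cell is *pinned* to class $l$.

| Constraint | Tight rows | Tight columns | Special cells |
|---|---|---|---|
| $\mu(T)>\mu(T')$ | $a$, $c'$ | $b$ with target $c$; $b'$ with target $a'$ | $(a,b)\to b$, $(c',b')\to b'$; $(a,b')$ and $(c',b)$ are unpinned |
| $\mu(T)<\mu(T')$ | $u$, $u'$ | $c$ with target $b$; $a'$ with target $b'$ | $(u,c)\to c$, $(u,a')\to c'$, $(u',c)\to a$, $(u',a')\to a'$ |

We impose the following measures and no others.

- **(M1)** Let $(i,j)$ be a non-special cell of a tight column with target $l$. If $i=l$, it gets both H and V. It gets only H if $0\le i<l$, or if $l<i\le0$, or if $j=o_l$ and $i=l\pm1$ with $|i|>|l|$. In all other cases, including unranked $i$, it gets only V.
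- **(M2)** A cell in a tight row and a non-tight column gets H.
- **(M3)** For a pin $(i,j)\to l$, impose $D_{ij}$. If $l=j$, also impose $H_{ji}$. If $l\ne j$, also impose $V_{ji}$, $V_{li}$ and $H_{li}$.

No unknown occurs in two constraints. Hence the cells $(j,i)$ and $(l,i)$ in (M3) lie in non-tight rows and non-tight columns, and different pins use different cells. In any solution, a tight column with target $l$ has position $z_l$, and so does a cell pinned to $l$.

**The order.** Take a solution with $z_0\ne z_1$. Exchanging the groups replaces each position $r$ by $1-r$, so we may assume $z_0<z_1$.

In column $o_0$, only rows $1$ and $-1$ can have non-zero moment about $z_0$. Hence $z_{-1}<z_0$. Now suppose that $z_0<\dots<z_l$, where $l>0$ is not the last ranked class. In column $o_l$, rows $0,\dots,l-1$ have negative moment about $z_l$, and only row $l+1$ can compensate. Thus $z_{l+1}>z_l$. The negative side is symmetric, so $z$ increases strictly along the ranked classes.

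**The signs.** This order has two consequences.

- Consider a tight column of a constraint, with target $l<0$. Each non-special cell has position $z_l$, or position $z_i$ with $l<i\le0$. The latter occurs for $i=0$. So the non-special cells have positive total moment about $z_l$.
- Consider a tight row $i<0$. Each non-special cell has position $z_i$, or is a V cell in a tight column with target $l>i$. The latter occurs in column $o_1$. So the non-special cells have positive total moment about $z_i$.

In both cases the two special cells must have negative total moment. For targets $l>0$ and rows $i>0$, all signs are reversed. This gives four strict inequalities for each constraint.

To analyse them, write $a$ for $z_a$, and similarly for the other classes. Put
$$g=b-a,\quad h=c-b,\quad g'=b'-a',\quad h'=c'-b'.$$
Then $\mu(T)>\mu(T')$ is equivalent to $hg'>gh'$.

**Constraints $\mu(T)>\mu(T')$.** Let the cells $(a,b)$ and $(c',b')$ have weights $\beta$ and $\gamma$. Let $(a,b')$ have weight $\alpha$ and position $r$, and let $(c',b)$ have weight $\delta$ and position $r'$. Row $a$, column $b'$, row $c'$ and column $b$ give, respectively,
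$$\beta g+\alpha(r-a)<0,\qquad \gamma g'+\alpha(r-a')>0,$$
$$-\gamma h'+\delta(r'-c')>0,\qquad -\beta h+\delta(r'-c)<0.$$
Real numbers $r,r'$ satisfying these exist exactly when
$$\beta g+\alpha(a'-a)<\gamma g',\qquad \gamma h'+\delta(c'-c)<\beta h.$$
Since $a'>a$ and $c'>c$, positive weights satisfying these exist exactly when
$$hg'>gh'.\tag{1}$$

**Constraints $\mu(T)<\mu(T')$.** Let the special cells have weights $\alpha,\beta,\gamma,\delta$, in the order of the table. Column $c$, row $u'$, column $a'$ and row $u$ give, respectively,
$$\frac\alpha\gamma<\frac gh,\qquad \frac\gamma\delta<\frac{a'-u'}{u'-a},\qquad \frac\delta\beta<\frac{h'}{g'},\qquad \frac\beta\alpha<\frac{u-c}{c'-u}.$$
The left-hand sides can be any four positive numbers with product $1$. So suitable weights exist exactly when
$$hg'<\theta\,gh',\qquad\text{where}\quad \theta=\frac{u-c}{u'-a}\cdot\frac{a'-u'}{c'-u}.\tag{2}$$
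The order $a<c<u<u'<a'<c'$ gives $\theta<1$. Thus (1) and (2) imply the respective constraints, which proves (E1).

**(E2).** Take a satisfying assignment, and for now allow arbitrary real positions. By increasing affine maps, place the left list within $\varepsilon$ of $-1$ and the right list within $\varepsilon$ of $1$. Place the other ranked classes, in order, within $\varepsilon$ of $0$. Place the unranked classes at $0$. Every $\theta$ tends to $1$ as $\varepsilon\to0$, so (1) and (2) hold for small $\varepsilon$.

Choose the special cells so that they satisfy their strict inequalities. Give every other cell $(i,j)$ with $j\ne*$ weight $1$ and the following position:

- $z_i$ if it has H;
- $z_l$ if it has V, where $l$ is the unique row that has both H and V in column $j$;
- $0$ if it has neither.

We now make three adjustments.

1. In each tight column with target $l\ne0$, multiply the weights of the non-special cells in the rows $0\le i<l$ or $l<i\le0$ by a common factor, so that the moments about $z_l$ cancel. In column $o_0$, rescale the cell in row $1$ instead.
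2. In each tight row $i$, multiply the weights of the cells that have only V by a common factor, so that the moments about $z_i$ cancel.
3. In each column $u$ or $u'$, the cell in row $*$ has no measure. Choose its position so that the column has the same position as its V cells.

All factors are positive. In a column $o_l$, the rescaled cells and the remaining H cell of non-zero moment lie on opposite sides of $z_l$. Elsewhere, positivity follows from the signs established above. The adjustments do not disturb each other, because an H cell has zero moment in its row, a V cell has zero moment in its column, and row $*$ is not tight. All proportionalities required of a draft now hold.

The same procedure works for every nearby position vector $z$, with the same special weights and the same $r,r'$. Its output depends continuously on $z$. So a single map $r\mapsto\frac12+\lambda r$, with $\lambda>0$ small, brings all positions into $(0,1)$. We obtain drafts for all $z$ near a vector $z^\circ$ that has entries on both sides of $1/2$.

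Choose $w_i>0$ with $\sum w_i=2$ and $\sum w_iz^\circ_i=1$. These weights and positions define base rates $R$. By Proposition 3.1, all base rates near $R$ are flexible. ∎

### 3.5 Integration of the results

**Theorem 1 (Universality).** *Fix $k\ge2$. From a description of size $s$ of a set $U\subseteq(1,\infty)^n$, one can compute in polynomial time a combination on $O(s)$ classes, with $k$ reference classes, and a rational map $\Phi$ from base rates to $\mathbb R^n$ such that:*

1. *If $R$ is admissible and its reference vectors are linearly independent, then $\Phi(R)\in U$.*
2. *Every point of $U$ equals $\Phi(R)$ for some such $R$ that has a neighbourhood of flexible base rates.*

*The combination uses only H and V measures if $k\ge3$, and only H, V and D measures if $k=2$.*

*Proof.* Apply Proposition 3.3, followed by Proposition 3.5 or 3.7. Let $\Phi_i(R)$ be $\mu(T_i)$, evaluated at the values read from $R$. For $k\ge3$ this is rational by Cramer's rule. For $k=2$ it equals $(z_c-z_a)/(z_b-z_a)$ under either reading. Since $\mu$ is affinely invariant, the two claims follow from (E1) and (E2). ∎

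In both cases, each $\Phi_i$ is a quotient $p/q$ of integer polynomials that depend only on $k$, evaluated at the base rates of at most $k+3$ classes. The denominator $q$ does not vanish at any $R$ as in item 1.

A *data set* is a finite set of individuals, each with a group and a true label. Its base rates are the label frequencies within the groups. The next theorem refers to a data set only through its base rates, so its lower bound also covers randomised classifiers.

**Theorem 2 (Limits of maximal fairness).** *Fix $k\ge2$, and consider the measures of Section 3.1.*

1. *Deciding whether a combination is possible is $\exists\mathbb R$-complete.*
2. *For every $t\ge1$ there is a possible combination on $O(t)$ classes whose admissible base rates have measure at most $2^{-2^t}$. Every data set whose base rates are generic and admissible for it has at least $2^{2^t}$ individuals.*
3. *Every possible combination on $m$ classes has a data set with generic admissible base rates and at most $2^{2^{\mathrm{poly}(m)}}$ individuals.*

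*The lower bounds need only the kinds of measures listed in Theorem 1.*

*Proof.* (1) Take a system of strict polynomial inequalities. Replace each variable by a difference of two variables in $(1,\infty)$, and apply Theorem 1. If the system is solvable, the combination is possible. Otherwise the determinant of the reference vectors vanishes on all admissible base rates, so these form a null set. This proves hardness.

For membership, use the first $m-1$ base rates of each group as coordinates for $R$. Let $W$ be the set of pairs $(R,(y_e)_e)$, with $e$ ranging over the $km^2$ matrix entries, such that for each $e$ some solution with base rates $R$ has value $y_e$ at $e$. This set has an existential definition of polynomial length.

The fibre of $W$ over $R$ is the product of the ranges of the entries. By Fubini's theorem, the combination is possible exactly when $W$ has positive measure. As $W$ is semialgebraic, this means that it has non-empty interior. Deciding whether an existential formula with integer coefficients defines a set with non-empty interior is in $\exists\mathbb R$, by Koiran's elimination of the generic quantifier [14]; see [5] for the Turing model.

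(2) Apply Theorem 1 to the non-empty set
$$U=\{(x_1,x_2)\in(1,\infty)^2:\ x_1>(x_2+x_2)^{2^\ell}\}.$$
Repeated squaring gives a description of size $O(\ell)$, so we obtain a possible combination with $m=O(\ell)$. Write $\Phi_1=p/q$. Let $d$ be the degree of $q$, and let $C$ bound $|p|$ on the unit cube. Every generic admissible $R$ has $\Phi_1(R)>2^{2^\ell}$, and hence
$$0<|q(R)|\le C\,2^{-2^\ell}.\tag{3}$$

In a data set with $M$ individuals, the base rates have a common denominator of at most $M^k$. So $|q(R)|\ge M^{-kd}$, and (3) gives
$$M\ge\bigl(2^{2^\ell}/C\bigr)^{1/(kd)}.$$

The base rates that enter $q$ have joint density at most $m^{k(k+3)}$. For a fixed non-zero polynomial $q$ of degree $d$, the subset of the unit cube where $|q|\le\delta$ has volume $O(\delta^{1/d})$ [6]. Non-generic base rates form a null set. So by (3), the admissible base rates have measure $O\bigl(m^{k(k+3)}2^{-2^\ell/d}\bigr)$. Taking $\ell=t+c$, for a large enough constant $c$, gives both bounds.

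(3) We use two results of Basu, Pollack and Roy [2]. First, an existential formula of length $L$ is equivalent to a quantifier-free formula whose integer polynomials have degree and bit size $2^{\mathrm{poly}(L)}$. Second, consider a non-empty set in $\mathbb R^n$ defined by strict inequalities of degree at most $\Delta\ge2$, with integer coefficients of bit size at most $\tau$. It contains a rational point of bit size $\tau\Delta^{O(n)}$.

Apply the first result to the set of generic admissible base rates. This set has positive measure, so it contains a point at which none of the resulting non-zero polynomials vanishes. The signs at that point define a non-empty subset by strict inequalities. The second result gives rational base rates of bit size $2^{\mathrm{poly}(m)}$ in this subset. Clearing denominators gives the data set. ∎

In Theorem 1, the set $U$ is non-empty exactly when some generic base rates are admissible. By Proposition 3.6, treatment equality therefore cannot be dropped from the case $k=2$ of that theorem unless $\mathrm{NP}=\exists\mathbb R$.

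## 4 Conclusion

For binary classification, maximal fairness is described by a list of twelve combinations. For cell-wise measures on many classes, deciding what is possible is exactly as hard as solving polynomial inequalities over the reals, already for two groups. Positive measure also ceases to be a reliable sign of practical feasibility. A combination can be possible although no data set of realistic size with generic base rates supports it.

These are worst-case results about exact equalities. They do not rule out simple descriptions for a small number of classes or for measures that treat all classes alike. They also do not address approximate fairness or accuracy. For two groups with only H and V measures, we have shown that possibility is NP-hard, and we leave open whether it lies in NP.
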